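\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}

\title{Strong Lottery Tickets Attain the Counting Bound\\ and Can Be Smaller Than Their Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lottery tickets are attractive because they are small. Yet the tickets that existence proofs extract from random networks are at least as large as the targets they approximate. We determine the trade-off between overparameterization, ticket size, and accuracy, including its leading constant. For wide fully-connected, convolutional, or residual targets with $N$ weights, a random network with $M$ parameters contains $\epsilon$-accurate tickets of density $\rho$ as soon as $M H(\rho)\ge(1+o(1))N\log_2(1/\epsilon)$, where $H$ is the binary entropy and $\epsilon\to0$. Below this threshold, no network of any architecture contains such tickets for all ReLU targets. In particular, a network that is $\epsilon^{-\alpha}$ times as large as the target has optimal tickets with $(1/\alpha+o(1))N$ parameters. For $\alpha>1$, pruning alone thus yields a network that is smaller than the target.
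\end{abstract}

\section{Introduction}
The Lottery Ticket (LT) Hypothesis \citep{frankle} suggests that large random networks hide small subnetworks that solve a task. Its strong version \citep{zhou,ramanujan} asks for subnetworks that need no training. That version has been proven for fully-connected networks \citep{malach,pensia,orseau} and for convolutional and residual ones \citep{dacunha22,burkholzconv}.

These proofs do not deliver small networks. They rebuild each target weight from one or several random weights, so the LT has at least as many parameters as its target, and often many more. \citet{burkholzconv}, for instance, reports an LT with about $10^6$ parameters for a target with about $3\cdot10^4$, and points to a trade-off between the size and the accuracy of LTs. \citet{natale} ask how large the random network has to be if only a given fraction of its parameters may be kept.

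Counting gives a necessary condition. A network with $M$ parameters has at most $2^{MH(\rho)}$ masks of density at most $\rho\le1/2$, and describing $N$ weights up to error $\epsilon$ should take $N\log_2(1/\epsilon)$ bits. We prove that this is the only obstacle. The threshold for the existence of LTs is
\begin{equation}\label{eq:law}
M\,H(\rho)=(1+o(1))\,N\log_2(1/\epsilon).
\end{equation}
Accordingly, every parameter that a sparse LT keeps carries about $\log_2(1/\rho)$ bits. Once the density is well below $\epsilon$, this is more than a target weight needs, and the LT becomes smaller than the target.

\subsection{Contributions}
1) We prove that random networks contain LTs at the threshold \eqref{eq:law}, simultaneously for all targets with bounded spectral norms. The result covers convolutions, skip connections, Lipschitz activation functions, and all densities from $1/2$ down to nearly $1/d$, where $d$ is the target width (Thm.~\ref{thm:exist}).
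2) We prove a lower bound with the same leading constant for deep ReLU targets. It applies to every architecture and every initialization of the random network (Thm.~\ref{thm:lower}).
3) We identify when LTs are smaller than dense targets. At fixed depth, filter size, and accuracy, $O(N/\log d)$ parameters suffice (Cor.~\ref{cor:size}). In the worst case, freely trained weights cannot improve this order (Prop.~\ref{prop:trained}).
4) Our main tool is a subset sum theorem for vectors, which attains the counting bound with subsets that may have fewer elements than the vectors have coordinates (Thm.~\ref{thm:subset}).

\subsection{Related Literature}
\citet{malach} obtain LTs with $O(N)$ weights from polynomially overparameterized networks. Using the subset sum theorem of \citet{lueker}, \citet{pensia} reduce the overparameterization $M/N$ to $O(\log(N/\epsilon))$. They also prove a counting lower bound for a single linear layer and leave the deep case open. \citet{burkholzact,burkholzconv} treats general activation functions and reduces the depth overhead to one layer. Recent work concerns quantized weights \citep{kumar25,kumar26} and structured pruning \citep{dacunha23,ferre}.

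The closest work is by \citet{natale}, who introduce the entropy $H(\rho)$ into this problem. They obtain LTs of density $\rho$ with an overparameterization of about $\log^2(N/\epsilon)/H(\rho)$, and they give a counting lower bound. They also show that $k$ out of $n$ random numbers approximate one fixed number with constant probability if $nH(k/n)\ge\log_2(k/\epsilon)$. Their LTs keep at least one weight per target weight. We replace $\log^2(N/\epsilon)$ by $(1+o(1))\log_2(1/\epsilon)$ and go below one weight per target weight. In exchange, we use four random layers per target layer instead of two, and we choose their variances.

We borrow several ideas from other fields. The sharp threshold for scalar number partitioning is due to \citet{borgs}. Random subset sums of vectors are studied by \citet{becchetti} and \citet{borst}. That a designed circuit can apply a matrix with logarithmically fewer wires than the matrix has entries goes back to \citet{lupanov} and \citet{pippenger}. Sparse sums from a dictionary are used for lossy compression by \citet{sparc} and for cheap matrix multiplication by \citet{muller}. We also use the representations of \citet{kashin}, whose robustness for quantization was shown by \citet{lyubarskii}, and a form of dithering \citep{schuchman}. Covering numbers of deep ReLU networks with entrywise bounded weights are known up to constant factors \citep{ou}. Our lower bound needs the leading constant, under a spectral constraint.

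\section{Background and notation}
We write $\log=\log_2$ and $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. Let $\Omega$ be a set of $P$ pixels in an integer grid, and let $\Omega_0\subset\Omega$ be a set of $F$ filter offsets that contains the center $0$. A filter tensor $W$ acts on a zero-padded input by $(W*x)_i(p)=\sum_{j}\sum_{q\in\Omega_0}w_{ijq}x_j(p+q)$. Fully-connected layers are the case $P=F=1$. The norm $\norm{x}$ is the Euclidean norm over channels and pixels, and $\norm{W}$ is the corresponding operator norm.

A target network $f_t$ of depth $L$ with $d$ channels maps $x^{(0)}\in\R^{d\times\Omega}$ to $x^{(L)}$ by
\begin{equation}\label{eq:target}
x^{(l)}=\phi_l\big(W^{(l)}*x^{(l-1)}+b^{(l)}\big)+\sum_{m<l}U^{(l,m)}x^{(m)} .
\end{equation}
There is one bias $b^{(l)}_i$ per channel. The activation functions $\phi_l$ are $1$-Lipschitz and act entrywise. The skip connections $U^{(l,m)}$ are fixed linear maps without prunable parameters, such as zero or the identity. The target has $N=Ld^2F$ weights. Narrower layers are included by padding them with zeros.

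\begin{definition}[Targets]
For given $\phi_l$, $U^{(l,m)}$, and $\Gamma\ge1$, the class $\mathcal T_\Gamma$ consists of the networks \eqref{eq:target} with $\norm{W^{(l)}}\le1$ and $|b_i^{(l)}|\le1$, with $\norm{x^{(l)}}\le2$ whenever $\norm{x^{(0)}}\le1$, and with
\[
\prod_{l=1}^L\max\Big\{1,\ \norm{W^{(l)}}+\sum_{m<l}\norm{U^{(l,m)}}\Big\}\le\Gamma .
\]
\end{definition}
Without skip connections we can take $\Gamma=1$, and the class contains that of \citet{pensia}. For residual layers with $\norm{W^{(l)}}\le1/L$ we can take $\Gamma=e$.

The source network $f_0$ replaces each affine map $x\mapsto W^{(l)}*x+b^{(l)}$ in \eqref{eq:target} by a block of four convolutional layers with $30d$, $n$, $Qd$, and $d$ channels. Here $Q$ is a constant, and $n$ controls the overparameterization. The first three layers have biases and ReLU activations. We denote the total number of weights and biases of $f_0$ by $M$.

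\begin{assumption}[Parameter initialization]\label{ass:init}
The parameters of $f_0$ are independent centered Gaussians. In Layers $j=1,2,3$ of a block, the weights have standard deviation $1$ and the biases have standard deviation $\beta_j$. In Layer $4$, the weights have standard deviation $\sigma$.
\end{assumption}

A subnetwork $f_\epsilon\subset f_0$ results from setting parameters to zero, and its \emph{size} is the number of parameters that are kept. It is an \emph{LT for $f_t$} if $\norm{f_\epsilon(x)-f_t(x)}\le\epsilon$ for all $\norm{x}\le1$.

\paragraph{Subset Sum Approximation}
An LT that is smaller than its target has to approximate several weights with one subset, so we need sums of vectors. Let $\Ball(t)\subset\R^r$ be the closed ball of radius $t$ around the origin. An \emph{atom} is a random vector $\lambda\xi/\sqrt r$ with $\xi\sim\mathcal N(0,I_r)$ and a fixed $\lambda\in[1,4]$, which may differ between atoms.

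\begin{theorem}[Sparse subset sum approximation]\label{thm:subset}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $r,k,n$ be positive integers and $B\ge1$, with $\binom nk\ge2^{rB}$. Given at least
\[
n+C^r\big(k^{r/2}B^{1/4}+B^{3/4}\big)
\]
independent atoms, with probability at least $1-\eta$, every $w\in\Ball(3)$ is within distance $2^{1-B}$ of a sum of at most $k+C\sqrt k$ distinct atoms.
\end{theorem}
The condition $\binom nk\ge2^{rB}$ is essentially what a volume comparison demands. The additional terms are negligible in two situations, which together cover all densities. Either $r=1$ and $k$ is large, or $k$ is a large constant and $r$ is proportional to $(\log n)/B$.

\paragraph{Activation Functions}
The source applies $\phi_l$ at the end of each block, so we never have to approximate it. Inside a block, the usual identity $x=\max\{x,0\}-\max\{-x,0\}$ would double the size of the LT. We instead add offsets that keep all ReLUs in their linear range, and we remove these offsets in Layer $4$.

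\section{Existence Results}
We treat the mask as a code for the target weights. Nearly all parameters of the source, and nearly all parameters of the LT, lie in Layer $3$ of a block, where this code is stored. The other three layers prepare the input and collect the result.

\subsection{Four Layers for One}
Our budget is $\kappa\approx\rho\log(1/\epsilon)/H(\rho)$ kept parameters per target weight. Since $\kappa$ may be much smaller than one, we approximate $r$ weights at a time, where $\kappa r$ is at least a large constant.

Layer $2$ creates many random combinations of $r$ channels. A weight in Layer $3$ that reads one of these combinations adds an atom to $r$ effective weights at once, and Thm.~\ref{thm:subset} tells us which weights to keep. Layer $4$ adds several channels of Layer $3$ for each output. This makes Layer $3$ large compared with the other layers.

Two difficulties remain. First, some target weights can be $\sqrt d$ times larger than typical ones. Second, if the overparameterization does not grow with $d$, a small fraction of the subset sum problems is unsolvable. Layer $1$ resolves both. It expands the input in a slightly redundant random frame. In this frame, every target filter has a representation whose coefficients are uniformly small and vanish at the unsolvable positions.

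Finally, we choose among nearby subset sums at random, so that the errors are independent and centered. They then largely cancel in the operator norm, which removes the usual factor $d$ from the logarithm.

\begin{theorem}[LT existence at the counting bound]\label{thm:exist}
For every $\gamma\in(0,1/2]$ there are constants $Q$ and $C$ with the following property. Let $\epsilon,\delta,\rho\in(0,1/2]$, put $\Lambda=\log\frac{NP\Gamma}{\epsilon\delta}$, and assume $\rho d\ge C\Lambda^2$. Suppose that
\begin{equation}\label{eq:suff}
M\,H(\rho)\ \ge\ (1+\gamma)\,N\log\frac{C\,\Gamma LF}{\epsilon}.
\end{equation}
Initialize $f_0$ according to Assumption~\ref{ass:init}, with the target-independent scales given in \eqref{eq:scales}. Then, with probability at least $1-\delta$, $f_0$ contains an LT of size at most $\rho M$ for every $f_t\in\mathcal T_\Gamma$.
\end{theorem}
The proof is in Appendix~\ref{app:exist}. The overparameterization $M/N$ that \eqref{eq:suff} requires depends neither on the target width nor on the image size. At $\rho=1/2$, it is one random parameter per bit of the target.

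\subsection{A Matching Lower Bound}
To turn the counting argument into a proof, we have to show that deep targets really contain $N\log(1/\epsilon)$ bits. Different parameters can represent the same function, and a deep linear network, for example, contains no more information than one layer. We therefore construct targets whose layers are close to the identity and in which a few control inputs can switch off a chosen group of channels in a chosen layer. Comparing the outputs under different controls reveals almost all weights of every layer.

\begin{theorem}[No LTs below the counting bound]\label{thm:lower}
For every $\gamma\in(0,1/2]$ there is a constant $C$ with the following property. Consider ReLU targets without skip connections and with $d\ge CL$. Let $f_0$ be a random network with $M$ prunable parameters, of any architecture and with any distribution. If $\rho\in(0,1/2]$ and
\[
M\,H(\rho)\ \le\ (1-\gamma)\,N\log\frac{1}{CL^4P^3\epsilon},
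\]
then there is a target $f_t\in\mathcal T_1$ for which $f_0$ contains an LT of size at most $\rho M$ with probability at most $2^{-N}$. For $\rho=1/2$, this holds for LTs of any size.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. For sufficiently wide targets, the two theorems establish \eqref{eq:law} as $\epsilon\to0$, provided that $L$ and $P$ are fixed or grow as $\epsilon^{-o(1)}$.

\section{Ticket Sizes}
At the threshold, an LT has $\rho\log(1/\epsilon)/H(\rho)$ parameters per target weight. For small $\rho$, this is about $\log(1/\epsilon)/\log(1/\rho)$. Table~\ref{tab} illustrates the formula, and the next corollary states its two main consequences.

\begin{table}[h]
\caption{The leading term of \eqref{eq:law} for $\log(1/\epsilon)=8$. These are values of the asymptotic formula, not measurements.}\label{tab}
\begin{center}
\begin{tabular}{lccccc}
\toprule
Density $\rho$ & $0.5$ & $0.1$ & $0.01$ & $0.001$ & $0.0001$\\
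\midrule
Source size / target size & $8$ & $17$ & $99$ & $701$ & $5431$\\
LT size / target size & $4$ & $1.71$ & $0.99$ & $0.70$ & $0.54$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{corollary}[LTs that are smaller than their targets]\label{cor:size}
(a) Consider ReLU targets in $\mathcal T_1$ without skip connections, and fix $L,P,\delta$, and $\alpha>0$. Let $\epsilon\to0$, $d\ge\epsilon^{-2\alpha}$, and $M=\epsilon^{-\alpha+o(1)}N$. For fixed $t>1/\alpha$ and suitable $\gamma$, the source of Thm.~\ref{thm:exist} eventually contains LTs of size at most $tN$ for all targets with probability at least $1-\delta$. For fixed $0<t<1/\alpha$, eventually no source with $M$ parameters does so with probability above $2^{-N}$.

(b) There is an absolute constant $C$ such that, if $d\ge C\Lambda^4$, a source with $M\le C\sqrt d\,N\Lambda$ contains, with probability at least $1-\delta$, for every $f_t\in\mathcal T_\Gamma$ an LT of size at most
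\[
C\,N\,\frac{\log(\Gamma LF/\epsilon)}{\log d}.
\]
\end{corollary}
\begin{proof}
We use $\log(1/\rho)\le H(\rho)/\rho\le\log(e/\rho)$. For (a), put $\rho=tN/M$. Then $MH(\rho)=(t\alpha+o(1))N\log(1/\epsilon)$, $\rho d\ge d^{1/2-o(1)}$, and $\Lambda=O(\log d)$. Apply Thms.~\ref{thm:exist} and~\ref{thm:lower} with small $\gamma$. For (b), take $\gamma=1/2$, $\rho=d^{-1/2}$, and the smallest $n$ that satisfies \eqref{eq:suff}. Then $M$ exceeds the value required by \eqref{eq:suff} by $O(N)$, which gives both bounds.
\end{proof}

One might expect much smaller networks if the kept weights could be trained. In the worst case over targets, this is not so.

\begin{proposition}[Trained sparse networks]\label{prop:trained}
There are absolute constants $c,C>0$ such that, for $d\ge CL$, $\epsilon\le1/2$, and every $D$, some ReLU target $f_t\in\mathcal T_1$ has the following property. Every ReLU network of depth $D$, with filter offsets $\Omega_0$, no skip connections, and arbitrary widths and real parameters, that approximates $f_t$ up to $\epsilon$ has at least
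\[
c\,N\,\frac{\log\big(1/(CL^4P^3\epsilon)\big)}{D\log(DNP/\epsilon)}
\]
nonzero parameters.
\end{proposition}
The proof is in Appendix~\ref{app:trained}. For fixed $L$ and $P$, $D=4L$, and small $\epsilon\ge d^{-O(1)}$, this matches Cor.~\ref{cor:size}(b) up to a constant factor.

\section{Conclusions}
We have shown that the entropy of the mask decides whether strong LTs exist. This gives the exact asymptotic rate at which overparameterization can be exchanged for sparsity. A sufficiently large random network contains LTs that are smaller than their dense targets, and at fixed depth their worst-case size has the same order as that of the best trained sparse networks.

Our results are asymptotic, and we have not optimized the constants or the initialization scales. They compare LTs with the dense parameter count $N$ and do not exploit sparsity that a target may already have. They also do not explain how to find a mask from data. Whether the threshold \eqref{eq:law} can be reached by sources of constant width, or of depth close to $L$, remains open.

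\appendix
\section{Subset Sum Approximation}
We use the following standard facts \citep[see][]{vershynin}.
\begin{itemize}
\item A subset of $\Ball(t)\subset\R^r$ has an $\epsilon'$-net with at most $(1+2t/\epsilon')^r$ points.
\item A standard Gaussian $m\times m'$ matrix has expected norm at most $\sqrt m+\sqrt{m'}$. Its norm exceeds this value by $t$ with probability at most $e^{-t^2/2}$.
\item The quantity $\norm{Y}_{\psi_2}=\inf\{t:\E e^{Y^2/t^2}\le2\}$ is a norm. It bounds $|\E Y|$, and a constant $y$ has norm at most $1.21|y|$. Independent centered variables satisfy $\norm{\sum_iY_i}_{\psi_2}^2\le C\sum_i\norm{Y_i}_{\psi_2}^2$.
\end{itemize}
For a random vector, $\norm{Y}_{\psi_2}$ is the supremum of $\norm{\langle u,Y\rangle}_{\psi_2}$ over unit vectors $u$.

In this section, volumes and densities are normalized so that $\vol\Ball(1)=1$. The Lebesgue measure of $\Ball(1)$ lies between $(2/\sqrt r)^r$ and $(2\pi e/r)^{r/2}$. Hence $\mathcal N(0,\lambda^2I_r/r)$ has density at most $2^r$ if $\lambda\ge1$, and every atom has density at least $p:=e^{-20r}$ on $\Ball(6)$.

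\begin{proof}[Proof of Thm.~\ref{thm:subset}]
Put $\epsilon_0=2^{-B}$. Constants $C$ depend only on $\eta$. We bound the failure probability by $6\eta$, which suffices. Each step uses its own batch of atoms.

\emph{Step 1: The sums occupy a large volume.} For a $k$-subset $S$ of the first $n$ atoms, let $z_S$ be its sum. Since $\E\norm{z_S}^2\le16k$, two applications of Markov's inequality show that, except with probability $\eta$, at least half of the sums lie in $\Ball(T)$, where $T=\sqrt{32k/\eta}$.

Call an ordered pair $(S,S')$ close if $\norm{z_S-z_{S'}}\le2\epsilon_0$. For $S\ne S'$, the density bound shows that this has probability at most $(4\epsilon_0)^r$. The pairs with $S=S'$ form a fraction $1/\binom nk\le\epsilon_0^r$ of all pairs. Except with probability $\eta$, the fraction of close pairs is therefore at most $(5\epsilon_0)^r/\eta$.

By Tur\'an's theorem, $V$ points with $V'$ close ordered pairs, including the diagonal ones, contain at least $V^2/V'$ points of which no two are close. Thus, at least $\frac\eta4(5\epsilon_0)^{-r}$ of the balls $z_S+\Ball(\epsilon_0)$ with $z_S\in\Ball(T)$ are disjoint. Their union $A_0$ has volume at least $\frac\eta45^{-r}$. Averaging over $v\in\Ball(T+2)$ gives a point $v$ in this ball with
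\[
\vol\big(A_0\cap(v+\Ball(1))\big)\ge\frac{\vol A_0}{(T+2)^r}\ge f:=(Ck)^{-r/2}.
\]

\emph{Step 2: Moving this volume to the origin.} Let $h=\lceil T+2\rceil$ and $y_0=0$. We construct sums $y_j$ of $j$ atoms with $\norm{y_j+jv/h}\le1$. Given $y_j$, we inspect new atoms until one falls into the unit ball around $-y_j-(j+1)v/h$, and we add this atom. The ball lies in $\Ball(3)$, so each trial succeeds with probability at least $p$. Except with probability $\eta$, we reach $y_h$ within $h/(p\eta)$ trials. The set $A_1=(A_0+y_h)\cap\Ball(2)$ then has volume at least $f$.

\emph{Step 3: Covering almost everything.} Take $J$ new atoms $X_a$, and let $A_2=\Ball(4)\setminus\bigcup_a(A_1+X_a)$ be the uncovered set. For $x\in\Ball(4)$ we have $x-A_1\subset\Ball(6)$, so $x\in A_2$ has probability at most $e^{-Jpf}$. Except with probability $\eta$, we get $\vol A_2\le4^re^{-Jpf}/\eta$. Choosing $J=\lceil(C'k)^{r/2}B^{1/4}\rceil$ with a large constant $C'$ ensures
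\[
2^rp^{-1}\vol A_2\le2^{-rB^{1/4}}.
\]

\emph{Step 4: Covering everything.} Inspect new atoms until $J'=\lceil CB^{3/4}\rceil$ of them have fallen into $\Ball(1)$. Except with probability $\eta$, this takes at most $J'/(p\eta)$ trials. Conditionally on their indices, these atoms $X'$ are independent and have densities at most $2^r/p$. For a fixed $w\in\Ball(3)$, all points $w-X'$ lie in $\Ball(4)$, and the probability that they all lie in $A_2$ is at most $2^{-rB^{1/4}J'}\le2^{-CrB}$.

An $\epsilon_0$-net of $\Ball(3)$ has at most $(7/\epsilon_0)^r$ points. Except with probability $\eta$, each net point is therefore within $\epsilon_0$ of some $z_S+y_h+X_a+X'$. This is a sum of $k+h+2\le k+C\sqrt k$ atoms. The batches of Steps 2--4 contain at most $C^r(k^{r/2}B^{1/4}+B^{3/4})$ atoms in total.
\end{proof}

The rounding errors of different filters could all point in the same direction, which would be costly in the operator norm. One more atom, used as a dither, prevents this.

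\begin{lemma}[Unbiased rounding]\label{lem:dither}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $B\ge5$, and let every point of $\Ball(3)$ be within $2^{1-B}$ of a finite set $Z\subset\R^r$. Take $J\ge C^rB$ independent atoms $X_a$. With probability at least $1-\eta$, for every $w\in\Ball(1)$ there is a random element $Y$ of $\{z+X_a: z\in Z,\ a\le J\}$ with
\begin{equation}\label{eq:code}
\E Y=w,\qquad\norm{Y-w}_{\psi_2}\le48\cdot2^{-B}/\sqrt r .
\end{equation}
Here the atoms are held fixed, and only the choice of $Y$ is random.
\end{lemma}
\begin{proof}
Put $\epsilon_1=2^{1-B}$. Let $Z'\subset Z$ be a maximal subset with pairwise distances above $2\epsilon_1$. Every point of $\Ball(3)$ is within $3\epsilon_1$ of $Z'$. Fix $w'\in\Ball(2)$, and consider those balls $z+\Ball(\epsilon_1)$, $z\in Z'$, that lie in $w'+\Ball(1)$. They are disjoint, and with tripled radii they cover $w'+\Ball(1/2)$. Their total volume is thus at least $6^{-r}$.

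By the lower density bound, we can use auxiliary randomness to mark each atom with probability $p$, in such a way that marked atoms are uniform on $\Ball(1)$. Call $X_a$ a hit if it is marked and $w'-X_a$ lies in one of our balls, say the one around $z_a$. Conditionally on a hit, the error $e_a=z_a+X_a-w'$ is uniform on $\Ball(\epsilon_1)$. For a unit vector $u$, the even moments of $\langle u,e_a\rangle$ are then at most those of $\mathcal N(0,\epsilon_1^2/r)$. So $\exp(r\langle u,e_a\rangle^2/(4\epsilon_1^2))$ has conditional mean at most $\sqrt2$. The independent variables
\[
T_a=\mathbf 1\{X_a\text{ is a hit}\}\Big(2-\exp\frac{r\langle u,e_a\rangle^2}{4\epsilon_1^2}\Big)
\]
satisfy $\E T_a\ge p6^{-r}/2$ and $|T_a|\le e^r$. By Hoeffding's inequality, $\sum_aT_a\le0$ has probability at most $\exp(-c^rJ)$ for an absolute $c>0$. We take a union bound over $u$ in a $1/2$-net of the sphere and $w'$ in an $\epsilon_1/\sqrt r$-net of $\Ball(2)$. There are at most $(25\sqrt r/\epsilon_1)^r$ such pairs, so all the sums are positive with probability at least $1-\eta$.

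For a net point $w'$, let $Y_{w'}=z_a+X_a$ for a uniformly chosen hit $a$. Then $\norm{\langle u,Y_{w'}-w'\rangle}_{\psi_2}\le2\epsilon_1/\sqrt r$ for $u$ in the net, and at most twice as much for all unit vectors. By passing to a nearest net point, we obtain for every $w'\in\Ball(2)$ a variable with $\norm{Y_{w'}-w'}_{\psi_2}\le t:=6\epsilon_1/\sqrt r$. In particular, $\norm{\E Y_{w'}-w'}\le t$.

It remains to remove the bias. Let $w\in\Ball(1)$, and note that $2t\le1$. For every unit vector $u$ we have $\langle u,\E Y_{w+2tu}-w\rangle\ge t>0$. By the separation theorem, $w$ lies in the convex hull of the means $\E Y_{w+2tu}$. Hence a finite mixture $Y$ of these variables has mean $w$. Each component satisfies $\norm{Y_{w+2tu}-w}_{\psi_2}\le4t$, and so does the mixture.
\end{proof}

We call a realized family of atoms a \emph{$(k,B)$-code} if, for every $w\in\Ball(1)$, there is a randomly chosen sum $Y$ of at most $k$ distinct atoms that satisfies \eqref{eq:code}.

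\begin{corollary}[Codes at every density]\label{cor:code}
For $\gamma,\eta\in(0,1)$ there are $\kappa_0\ge4/\gamma$ and $B_0$ with the following property. For $B\ge B_0$ and $\rho\in(0,1/2]$, put
\begin{equation}\label{eq:par}
K=B/H(\rho),\qquad\kappa=\rho K,\qquad r=\lceil\kappa_0/\kappa\rceil .
\end{equation}
Take at least $(1+2\gamma)K$ independent atoms in $\R^r$ if $r=1$, and at least $\eta Kr$ if $r\ge2$. With probability at least $1-\eta$, they form a $((1+2\gamma)\kappa r,B)$-code.
\end{corollary}
\begin{proof}
We apply Thm.~\ref{thm:subset} and Lemma~\ref{lem:dither} with failure probability $\eta/2$ each, and with $k=\lceil(1+\gamma)\kappa r\rceil$. As $\kappa r\ge\kappa_0$, a large $\kappa_0$ ensures $k+C\sqrt k+1\le(1+2\gamma)\kappa r$. We then take $B_0$ large.

\emph{Case $r=1$.} Let $n=\lceil k/\rho\rceil$. Since $1/\rho\le K/\kappa_0$, we have $n\le(1+3\gamma/2)K$. From $H(\rho)\ge2\rho$ we get $k\le B+1$. The standard entropy bound for binomial coefficients and the monotonicity of $H(x)/x$ give
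\[
\binom nk\ge\frac{2^{nH(k/n)}}{\sqrt{8k}}\ge\frac{2^{kH(\rho)/\rho}}{\sqrt{8k}}\ge\frac{2^{(1+\gamma)B}}{\sqrt{8(B+1)}}\ge2^B .
\]
Thm.~\ref{thm:subset} needs $O(B^{3/4})\le\gamma K/2$ further atoms, as $K\ge B$. It provides a subset sum in each of the intervals $[w-2^{2-B},w]$ and $[w,w+2^{2-B}]$. The mixture of these two sums that has mean $w$ satisfies \eqref{eq:code}.

\emph{Case $r\ge2$.} Now $\kappa r<2\kappa_0$, so $k\le3\kappa r$ is bounded by a constant. The number $\vartheta=\log(e/\rho)$ satisfies
\[
\vartheta\ge H(\rho)/\rho=B/\kappa\ge rB/(2\kappa_0),
\]
so $\vartheta/r$ is large. Let $n=\lfloor\eta Kr/2\rfloor$. Then $n/k\ge\eta/(12\rho)$, and
\[
\log\binom nk\ge k\log\frac nk\ge(1+\gamma)\kappa r\Big(\vartheta-\log\frac{12e}{\eta}\Big)\ge\kappa r\vartheta\ge rB .
\]
Thm.~\ref{thm:subset} and Lemma~\ref{lem:dither} together need $C^rB$ further atoms, where $C$ depends only on $\eta$ and $\kappa_0$. For large $B_0$ we have $C^r\le2^{\vartheta/2}$. Therefore $C^rB=C^rH(\rho)K\le e\vartheta2^{-\vartheta/2}K\le\eta K/2$.
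\end{proof}

\section{Proofs}
\subsection{Proof of Thm.~\ref{thm:exist}}\label{app:exist}
The next lemma is a version of Kashin's theorem that allows erasures. We include its short proof.

\begin{lemma}[Flat representations]\label{lem:kashin}
For $\gamma\in(0,1)$ there are $c_0,\eta_0\in(0,1)$ with the following property. Let $E$ be a standard Gaussian $R'\times R$ matrix with $R'=\lceil(1+\gamma)R\rceil$. With probability at least $1-2e^{-R/2}$, we have $\norm E\le4\sqrt R$, and for all $w\in\R^R$ and all sets $I$ of at most $\eta_0R'$ rows there is a vector $v$ with
\[
E^\top v=w,\qquad v_j=0\ \text{ for }j\in I,\qquad\norm v_\infty\le\norm w/(c_0R).
\]
\end{lemma}
\begin{proof}
The norm bound fails with probability at most $e^{-R/2}$. For a unit vector $u$, bounding the Gaussian density on an $\ell_1$-ball gives $\Pr(\norm{Eu}_1\le tR')\le(2\pi)^{-R'/2}(2tR')^{R'}/R'!\le(3t)^{R'}$. Choose $t\in(0,1/3)$ with $51(3t)^\gamma\le1/e$. A $t/8$-net of the sphere has at most $(17/t)^R$ points, so $\norm{Eu}_1>tR'$ holds on the net except with probability $e^{-R}$. Together with the norm bound, this yields $\norm{Eu}_1\ge tR'/2$ on the whole sphere.

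For $\eta_0=(t/16)^2$, the rows in $I$ contribute at most $4\sqrt{|I|R}\le tR'/4$. Thus $\sum_{j\notin I}|(Eu)_j|\ge tR/4$. The left side is the support function of the convex set $\{E^\top v:\norm v_\infty\le1,\ v_I=0\}$, which therefore contains the ball of radius $tR/4$. Take $c_0=t/4$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:exist}]
It suffices to prove the theorem with $1+20\gamma$ in place of $1+\gamma$, for $\gamma\le1/40$. All constants depend only on $\gamma$.

\emph{Parameters.} Take $c_0,\eta_0$ from Lemma~\ref{lem:kashin}. Put $Q_0=\lceil42/\gamma\rceil$, $Q=Q_0+11$, and $\eta=\min\{\eta_0/3,1/(4Q_0)\}$, and take $\kappa_0,B_0$ from Cor.~\ref{cor:code}. Let $B=\log(C_1\Gamma LF/\epsilon)$ for a large constant $C_1$, so that in particular $B\ge\max\{B_0,\kappa_0\}$. Define $K,\kappa,r$ by \eqref{eq:par}, and set
\[
R=\lceil d/r\rceil,\qquad R'=\lceil(1+\gamma)R\rceil,\qquad K_1=\lceil(1+2\gamma)K/Q_0\rceil,\qquad\tau=\frac{\epsilon}{4\Gamma L}.
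\]
The initialization scales are
\begin{equation}\label{eq:scales}
\beta_1=N,\qquad\beta_2=N^4,\qquad\beta_3=N^5,\qquad\sigma=\frac1{c_0R\sqrt r}.
\end{equation}
The constant $C\ge C_1$ of the theorem is chosen last. From $\rho d\ge C\Lambda^2$ we get
\[
B\le2\Lambda,\qquad K\le\frac{B}{2\rho}\le\frac d{100},\qquad r\le1+\log\frac e\rho\le\Lambda,\qquad R\ge C\Lambda,\qquad rR'\le(1+2\gamma)d .
\]
We will use $n_0=K_1rR'+11d\le d^2$ channels of Layer $2$ and prune the others. To see that they exist, note that $M\le(Q_0+42)N(n+2d)/d$, while \eqref{eq:suff} gives $M\ge(1+20\gamma)KN$. Since $K\ge B$ is large,
\[
n\ge\frac{(1+20\gamma)Kd}{(1+\gamma)Q_0}-2d\ge\frac{(1+2\gamma)^2Kd}{Q_0}+13d\ge n_0 .
\]

Call an event \emph{likely} if it fails with probability at most $2^{-5\Lambda}$. We require at most $N^3$ likely events, and none of them depends on the target. They thus hold simultaneously with probability at least $1-\delta$. In particular, each weight of Layers $2$ and $3$ between the remaining channels is likely to have magnitude at most $\Lambda$. Counting statements below follow from Hoeffding's inequality and the fact that a standard Gaussian lies in $[1,2]$ with probability above $0.135$.

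We now describe one block. Parameters that we do not explicitly keep are pruned.

\emph{Step 1: Wiring that does not depend on the target.} Call a channel of Layer $j\le3$ positive if its bias lies in $[\beta_j,2\beta_j]$. It is likely that Layer $1$ has $3d$ positive channels. In each of Layers $2$ and $3$, we set aside $10d$ channels, of which $d$ are likely to be positive. In each of the three layers, we turn $d$ positive channels into \emph{constant channels} by keeping only their biases.

\emph{Layer 1.} Split the input channels into $r$ groups of $R$ channels. If necessary, fill the groups with fictitious zero channels that have independent Gaussian weights. To group $m$ we assign $R'$ further positive channels $(m,1),\dots,(m,R')$. They keep their biases and their center weights from this group. These weights form a standard Gaussian matrix $E_m$, which likely satisfies Lemma~\ref{lem:kashin}. Let $E$ be the block diagonal matrix with blocks $E_1,\dots,E_r$.

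\emph{Layer 2.} To each $j\le R'$ we assign $K_1r$ channels $u$. Each of them keeps the vector $\xi_u\in\R^r$ of its center weights from the channels $(1,j),\dots,(r,j)$. If $r\ge2$, the assignment is fixed in advance. If $r=1$, we treat $j=1,2,\dots$ in turn and pick unassigned channels with $|\xi_u|\in[1,2]$. Each turn likely succeeds, because it inspects new weights, at least $d$ channels are unassigned, and $K_1\le d/4$.

\emph{Layer 4.} In the same way, we assign to each output channel $i$ its own $Q_0$ channels $a$ of Layer $3$, whose center weights $\sigma\zeta_a$ to $i$ satisfy $|\zeta_a|\in[1,2]$. We keep these weights.

\emph{Offsets.} Each assigned channel of Layers $2$ and $3$ likely has center weights in $[1,2]$ from at least $d/10$ constant channels of the preceding layer. We keep $\lceil3r\Lambda\rceil$ of these weights in Layer $2$, and one in Layer $3$.

\emph{Step 2: Most subset sum problems are solvable.} Let $g_{auq}$ be the weight of Layer $3$ from $u$ to $a$ at offset $q$. Suppose that $a$ is assigned to $i$ and $u$ is assigned to $j$. Once the ReLUs act linearly, keeping $g_{auq}$ adds the vector
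\[
\sigma\sqrt r\,X_{auq},\qquad X_{auq}=\zeta_a\,g_{auq}\,\xi_u/\sqrt r,
\]
to the $r$ coefficients with which output $i$ reads the channels $(1,j),\dots,(r,j)$ at offset $q$. Call $(i,q,j)$ \emph{good} if the vectors $X_{auq}$ that belong to this triple contain a $((1+2\gamma)\kappa r,B)$-code. Different triples use different weights $g_{auq}$.

We condition on the assignments and on $\zeta$, and for $r=1$ also on $\xi$. If $r=1$, the $Q_0K_1\ge(1+2\gamma)K$ vectors of a triple are independent atoms with $\lambda=|\zeta_a\xi_u|$. If $r\ge2$, we use a single $a$ and only those $u$ with $|g_{auq}|\in[1,2]$. As $K_1$ is large, there are at least $K_1r/4\ge\eta Kr$ of them, except with probability $\eta$. Given $g$, the corresponding vectors are independent atoms with $\lambda=|\zeta_ag_{auq}|$.

By Cor.~\ref{cor:code}, a triple is in both cases good with probability at least $1-2\eta$. For fixed $(i,q)$, these events are independent across $j$, because they involve different channels $u$. As $R'\ge C\Lambda$, it is likely that at most $3\eta R'\le\eta_0R'$ indices $j$ are not good.

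\emph{Step 3: The block is affine.} Let the input satisfy $\norm x\le3$. The entries of $Ex(p)$ have magnitude at most $12\sqrt R\le N$. So the channels $(m,j)$ have pre-activations in $[0,3N]$.

An assigned channel of Layer $2$ receives at most $3r\Lambda N$ in magnitude from them, and it receives an offset between $3r\Lambda N$ and $16r\Lambda N$. Its pre-activation thus lies in $[0,N^2]$.

Whichever weights $g_{auq}$ we keep, they contribute at most $n_0F\Lambda N^2\le N^4$ in magnitude to a channel of Layer $3$. The offset of that channel lies in $[N^4,4N^4]$.

Hence all ReLUs act as the identity, and the block computes
\begin{equation}\label{eq:affine}
(\widehat W*x)_i(p)+\sum_{q\in\Omega_0}o_{iq}\mathbf 1\{p+q\in\Omega\},\qquad\widehat W_q=\widehat V_qE .
\end{equation}
Here $\widehat W_q$ is the matrix of $\widehat W$ at offset $q$. The $r$ entries of $\widehat V_q$ in row $i$ and columns $(1,j),\dots,(r,j)$ are $\sigma\sqrt r$ times the sum of the kept vectors of the triple $(i,q,j)$. The constants $o_{iq}$ do not depend on $x$ or $p$, and $|o_{iq}|\le10Q_0\sigma N^4\le\sigma N^5$.

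\emph{Step 4: Approximating the weights.} Let $W$ be a target tensor, with matrices $W_q$. Since $\Omega_0\subset\Omega$, the filter of output $i$ appears as the row of the operator $W$ at pixel $0$. Each row of each $W_q$ therefore has norm at most $1$.

Split row $i$ of $W_q$ into its $r$ groups $w_1,\dots,w_r$. Apply Lemma~\ref{lem:kashin} to each $w_m$, erasing the indices $j$ for which $(i,q,j)$ is not good. This gives an exact factorization $W_q=V_qE$. The $r$ entries of $V_q$ that belong to a triple vanish if the triple is not good. Otherwise, their Euclidean norm is at most
\[
\Big(\sum_m\frac{\norm{w_m}^2}{c_0^2R^2}\Big)^{1/2}\le\frac1{c_0R}=\sigma\sqrt r .
\]
For each good triple, we divide these entries by $\sigma\sqrt r$ and draw the kept weights from its code. All draws are independent. For the other triples we keep nothing. Then $\Delta_q=\widehat V_q-V_q$ consists of independent centered blocks $\Delta_{qij}\in\R^r$ with $\norm{\Delta_{qij}}_{\psi_2}\le48\sigma2^{-B}$.

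Let $y\in\R^d$ and $z=(z_j)_{j\le R'}\in(\R^r)^{R'}$ be unit vectors. The sum $\langle y,\Delta_qz\rangle=\sum_{i,j}y_i\langle\Delta_{qij},z_j\rangle$ has $\psi_2$-norm $O(\sigma2^{-B})$. A union bound over $1/4$-nets of the two spheres, which have at most $9^{3d}$ pairs, shows that $\norm{\Delta_q}=O(\sigma2^{-B}\sqrt d)$ with positive probability. We fix such an outcome for each $q$. Using $d\le rR$, we obtain
\[
\norm{\widehat W-W}\le\sum_q\norm{\Delta_q}\norm E=O\big(F\sigma2^{-B}\sqrt{dR}\big)=O(F2^{-B}/c_0).
\]
The implied constants are absolute, so this is at most $\tau$ for large $C_1$.

\emph{Step 5: Approximating the biases.} Consider the $d$ weights of Layer $4$ that lead from the constant channels to output $i$ at offset $q$. Keeping one of them adds $\sigma N^5X$ to $o_{iq}$ in \eqref{eq:affine}. Given the biases, these variables $X$ are independent scalar atoms. We want their sum to approximate
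\[
\frac{b_i\mathbf 1\{q=0\}-o_{iq}}{\sigma N^5},
\]
which lies in $[-2,2]$ because $\sigma\ge1/(2d)$.

Let $B'=\lceil\log(2\sigma N^5F\sqrt{dP}/\tau)\rceil=O(\Lambda)$. Thm.~\ref{thm:subset}, with $r=1$, precision $B'$, $k=B'$, $n=2B'$, and failure probability $1/2$, requires $O(\Lambda)$ atoms. As $d\ge C\Lambda^2$, we have $\lceil5\Lambda\rceil$ disjoint batches of this size. It is likely that one of them approximates all of $[-2,2]$ up to $2^{1-B'}$. By keeping $O(\Lambda)$ weights for each $(i,q)$, we thus bring the constant term in \eqref{eq:affine} within $\tau/\sqrt{dP}$ of $b_i$ at every pixel. In total, the block differs from $W*x+b$ by at most $4\tau$ for all $\norm x\le3$.

\emph{Step 6: Error propagation.} Let $e_l$ be the largest distance between corresponding states of the LT and the target up to Layer $l$ of the target, so that $e_0=0$. As long as $e_{l-1}\le1$, the input of block $l$ has norm at most $3$, and
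\[
e_l\le\max\Big\{1,\ \norm{W^{(l)}}+\sum_m\norm{U^{(l,m)}}\Big\}\,e_{l-1}+4\tau .
\]
Unrolling this recursion gives $e_l\le4\tau l\Gamma\le\epsilon$ for all $l\le L$.

\emph{Step 7: The size of the LT.} Each block keeps the following parameters.
\begin{itemize}
\item The codes use at most $dFR'(1+2\gamma)\kappa r\le(1+2\gamma)^2\kappa d^2F$ weights.
\item Layer $1$ has at most $rR'R\le4d^2/r\le4\kappa d^2/\kappa_0\le\gamma\kappa d^2$ weights.
\item Layer $2$ has $K_1rR'(r+\lceil3r\Lambda\rceil)=O(Kd\Lambda^2)$ weights. This is at most $\gamma\rho Kd^2=\gamma\kappa d^2$.
\item All other weights and biases number $O(dF\Lambda)$. This is at most $\gamma\kappa d^2F$, since $\kappa d\ge\rho d\ge C\Lambda^2$.
\end{itemize}
The $L$ blocks together keep at most $(1+8\gamma)\kappa N=(1+8\gamma)\rho KN\le\rho M$ parameters.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}
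We use the Gaussian correlation inequality \citep{royen}: for a centered Gaussian measure $\mu$ and closed convex sets $A,A'$ that are symmetric about the origin, $\mu(A\cap A')\ge\mu(A)\mu(A')$.

\begin{lemma}[Many distinguishable targets]\label{lem:packing}
For $\gamma\in(0,1/2]$ there is a constant $C$ with the following property. If $d\ge CL$, there is a set $\mathcal X$ of at most $NP$ inputs of norm at most $1$ such that, for every $\epsilon>0$, the class $\mathcal T_1$ contains at least $(CL^4P^3\epsilon)^{-(1-\gamma)N}$ ReLU networks without skip connections, any two of which differ by more than $3\epsilon$ on some input in $\mathcal X$.
\end{lemma}
\begin{proof}
\emph{Step 1: The networks.} Let $G=\lceil2/\gamma\rceil$. We use $G$ groups $I$ of \emph{data channels}, each of size $\lfloor d/G\rfloor-L$, and one \emph{control channel} $u_{l,I}$ for every layer $l$ and group $I$. Any remaining channels are set to zero. Every layer copies the control channels, which will be nonnegative, and updates the data channels by
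\[
y^{(l)}=\mathrm{ReLU}\Big(y^{(l-1)}+A_l*y^{(l-1)}+\frac{\beta}{\sqrt d}\mathbf 1-\frac1{2L\sqrt d}\sum_Iu_{l,I}\mathbf 1_I\Big),\qquad\beta=\frac1{8L^2\sqrt P}.
\]
The tensors $A_l$ connect only channels in different groups. For $d\ge CL$, the tuple $A=(A_1,\dots,A_L)$ has $N'\ge(1-\gamma)N$ free entries.

If all $\norm{A_l}\le1/(2L)$, each layer has operator norm at most $1/\theta:=1+1/L$. Multiply all weights by $\theta$ and the biases of Layer $l$ by $\theta^l$. This multiplies the output by $\theta^L\ge1/e$. The resulting network $f_A$ belongs to $\mathcal T_1$, because each layer increases the norm of the state by at most $\beta\sqrt P\le1/L$. Until Step 4, we work with the network before rescaling.

The inputs in $\mathcal X$ have types $(l,I)$ with $0\le l<L$. In an input of type $(l,I)$, the control $u_{l,I}$ equals $1/(2\sqrt P)$ at every pixel, and the other controls vanish. For $l=0$, all controls vanish. The data part $y^{(0)}$ is either zero or has a single entry $1/2$, in a channel outside $I$. Thus $|\mathcal X|\le2LGdP\le NP$.

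\emph{Step 2: Regular parameters.} Put $a=1/(32GL^3P^2)$ and $\nu=4aF\le1/(8GL^2)$. Call $A$ regular if, for all $l$ and all inputs in $\mathcal X$,
\begin{equation}\label{eq:regular}
\norm{A_l}\le\nu\qquad\text{and}\qquad\norm{A_l*y^{(l-1)}}_\infty\le\beta/\sqrt d .
\end{equation}
If \eqref{eq:regular} holds up to Layer $l$, then entrywise
\begin{equation}\label{eq:entry}
0\le y^{(l)}\le y^{(0)}+2l\beta/\sqrt d,
\end{equation}
and hence $\norm{y^{(l)}}\le1$.

Draw the free entries of $A$ independently from $\mathcal N(0,a^2/d)$. Condition on $A_1,\dots,A_{l-1}$, and assume that they satisfy \eqref{eq:regular}. The first condition on $A_l$ defines a symmetric convex set. It has probability at least $1/2$, since $\E\norm{A_l}\le2aF$. (By Jensen's inequality, setting entries of a Gaussian matrix to zero does not increase its expected norm.)

The second condition is an intersection of at most $2LGP^2d^2$ symmetric slabs. Each entry of $A_l*y^{(l-1)}$ has variance at most $a^2/d$. By Chebyshev's inequality, each slab thus fails with probability at most $a^2/\beta^2\le1/(4LGP^2)$. The correlation inequality shows that $A_l$ satisfies \eqref{eq:regular} with probability at least $e^{-d^2}/2$. Consequently, $A$ is regular with probability at least $e^{-2Ld^2}\ge e^{-4N'}$.

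\emph{Step 3: The outputs determine the parameters.} Let $A$ be regular, and consider an input of type $(l,I)$. By \eqref{eq:regular}, all data pre-activations are nonnegative, except for those of group $I$ in Layer $l$. There, the control subtracts $2L\beta/\sqrt d$, so these pre-activations are nonpositive by \eqref{eq:regular} and \eqref{eq:entry}.

Let $\Pi_I$ be the projection onto group $I$, and let $\Pi_I^\perp=1-\Pi_I$. We identify tensors with their operators. Subtracting the output for $y^{(0)}=0$ and projecting onto $I$ leaves $T_{l,I}(A)y^{(0)}$, where
\[
T_{l,I}(A)=\Pi_I(1+A_L)\cdots(1+A_{l+1})\,\Pi_I^\perp\,(1+A_l)\cdots(1+A_1)\,\Pi_I^\perp .
\]
Since $\Pi_I\Pi_I^\perp=0$, expanding the product gives
\[
T_{l,I}(A)=\Pi_I(A_{l+1}+\dots+A_L)\Pi_I^\perp+Z_{l,I}(A),
\]
where $Z_{l,I}$ collects the products of at least two of the $A_m$. For $l=L$, both $T_{l,I}$ and $Z_{l,I}$ vanish.

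Let $A'$ be regular as well, and put $\Delta=\sum_m\norm{A_m-A_m'}_{\mathrm{HS}}$, with the Hilbert--Schmidt norm of the operators. As $\Omega_0\subset\Omega$, $\Delta$ bounds the Euclidean distance between the free entries of $A$ and $A'$. Exchanging one factor at a time shows that
\[
\norm{Z_{l,I}(A)-Z_{l,I}(A')}_{\mathrm{HS}}\le\big((1+\nu)^{L-1}-1\big)\Delta\le2L\nu\Delta .
\]
Suppose that the two networks differ by at most $\epsilon'$ on $\mathcal X$. Then every column of $T_{l,I}(A)-T_{l,I}(A')$ has norm at most $4\epsilon'$. We have $A_m=\sum_I\Pi_IA_m\Pi_I^\perp$, and $\Pi_IA_m\Pi_I^\perp$ is the linear part of $T_{m-1,I}-T_{m,I}$. Summing over $m$ and $I$ gives
\[
\Delta\le2LG\big(4\epsilon'\sqrt{dP}+2L\nu\Delta\big).
\]
Since $4L^2G\nu\le1/2$, it follows that $\Delta\le16LG\epsilon'\sqrt{dP}$.

\emph{Step 4: Counting.} Take a maximal family of regular tuples whose rescaled networks $f_A$ differ pairwise by more than $3\epsilon$ on $\mathcal X$. By Step 3 with $\epsilon'=9\epsilon$, every regular tuple is within Euclidean distance $t\sqrt d$ of a member, where $t=144LG\sqrt P\epsilon$. A ball of this radius has Gaussian measure at most
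\[
\Big(\frac d{2\pi a^2}\cdot\frac{2\pi e}{N'}\cdot t^2d\Big)^{N'/2}\le(3t/a)^{N'},
\]
because $N'\ge d^2/2$. By Step 2, the family has at least $(a/(3e^4t))^{N'}\ge(CL^4P^3\epsilon)^{-N'}$ members. This proves the claim if $CL^4P^3\epsilon\le1$. Otherwise, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $C$ be four times the constant of Lemma~\ref{lem:packing}. Under the assumption of the theorem, the lemma provides at least $2^{MH(\rho)+N}$ targets, and no subnetwork is an LT for two of them. Each realization of $f_0$ has at most $\sum_{s\le\rho M}\binom Ms\le2^{MH(\rho)}$ subnetworks of size at most $\rho M$, and at most $2^M$ subnetworks in total. The success probability, averaged over these targets, is therefore at most $2^{-N}$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:trained}}\label{app:trained}
\begin{proof}
We follow the layerwise argument of \citet{bartlett}. It rests on a bound of Warren type: for $m\ge s$ polynomials of degree at most $D$ in $s$ variables, the vector that records which of them are positive takes at most $2(2emD/s)^s$ values.

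Take the targets and the inputs $\mathcal X$ of Lemma~\ref{lem:packing} with $\gamma=1/2$. Suppose that each target has an approximation of depth $D$ with at most $s$ nonzero parameters. We may assume $1\le s\le N$. Hidden channels without nonzero incoming parameters can be deleted, so all layers have at most $N$ channels. This leaves $(DN)^{O(s)}$ choices for the positions of the $s$ parameters.

Fix such a choice. We partition the parameter space $\R^s$, layer by layer, according to which pre-activations are positive on which inputs in $\mathcal X$. Within a cell, the pre-activations of the next layer are polynomials of degree at most $D$. In a last round, we compare all output entries with a grid of spacing $\epsilon/\sqrt{dP}$ that covers $[-3,3]$. Each of the $D+1$ rounds involves $(NP/\epsilon)^{O(1)}$ polynomials per cell. Over all choices of positions, there are thus $(DNP/\epsilon)^{O(sD)}$ cells.

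Two approximations in the same cell differ by at most $\epsilon$ on $\mathcal X$, so they cannot belong to different targets. Comparing the number of cells with the number $(CL^4P^3\epsilon)^{-N/2}$ of targets proves the claim.
\end{proof}

\end{document}
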